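# When Can One Learn Safely? The Best of Three Worlds under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best-of-three-worlds learner has constant regret to a designated baseline, near-minimax regret against an adversary, and logarithmic regret on stochastic data. Guarantees of this kind are known for experts and semi-bandits, with logarithmic overheads. We determine when they are possible in every finite partial-monitoring game, for every undominated baseline.

First, we find the whole trade-off between baseline regret $B$ and worst-case regret, up to constant factors. It equals the minimax regret plus one of $\sqrt{T\log(2+\sqrt T/B)}$, $T/B$ and $T/\sqrt B$. A linear-algebraic test decides which.

Second, whenever constant baseline regret is compatible with learning, one horizon-free algorithm attains all three goals. Its baseline regret is at most $1$, its adversarial regret is optimal under that constraint, and its stochastic regret is $O(\log T)$. The algorithm is a black-box reduction and tolerates adaptive adversaries. It also applies to linear bandits and episodic reinforcement learning.

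## 1 Introduction

An online learner usually replaces a policy that already works. We would like it to compete with the best fixed action on any data, and to learn faster when the data are i.i.d. We would also like it to lose almost nothing against the policy it replaced, which we call the *baseline*.

Hu, Cai and Vlatakis-Gkaragkounis [2026a] call this goal the *best of three worlds*. Their COMPASS-Hedge reaches it under full information, with a factor $\log^2T$ in each bound. They ask whether these factors are inherent, and whether the guarantee extends to bandits, structured actions and reinforcement learning. Both questions are instances of a general one:

> *For which feedback structures and baselines can the three guarantees coexist, and what exactly does safety cost?*

**The challenge.** Existing answers each concern a particular feedback model.

- **Full information.** Every baseline can be protected, but not with $O(\sqrt T)$ worst-case regret [Even-Dar et al., 2008].
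- **Bandits.** A single arm cannot be protected without linear regret [Lattimore, 2015]. A baseline that plays every arm can be [Müller et al., 2025; Hu et al., 2026b].
- **Semi-bandits.** DUET [Hu et al., 2026c] covers all three worlds, with $O(\log T)$ baseline regret and polylogarithmic stochastic regret.

**Technical bottleneck.** Under partial feedback, a safe learner must finance exploration from its gains over the baseline. Logarithmic regret then forces it to stop observing the baseline almost entirely. An adversary can use this period to erase the gains unnoticed.

**Our contributions.** Let $R_T^*$ be the minimax regret without a safety constraint.

- **The frontier (Theorem 1).** Undominated baselines fall into three types. For each type we determine the optimal worst-case regret at every safety budget $B\ge1$. Nontrivial learnable games have exactly five possible frontiers.
- **A reduction (Theorem 2).** Our algorithm ESCROW gives a best-of-both-worlds learner baseline regret at most $1$. It multiplies the stochastic regret by $1+o(1)$ and adds a logarithmic monitoring cost.
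- **Two worlds imply three (Theorem 3).** In a finite game, if constant baseline regret and sublinear regret are compatible, then all three guarantees hold together, with the optimal adversarial rate.

| Work | Feedback | Baseline | Adversarial | Stochastic |
|---|---|---|---|---|
| Even-Dar et al. | full | $O(1)$ | $\tilde O(\sqrt T)$ | no fast rate |
| Müller et al. | bandit | $O(1)$ | $\tilde O(\sqrt T)$ | no fast rate |
| COMPASS-Hedge | full | $O(\log^2T)$ | $O(\sqrt T\log^2T)$ | $O(\log^2T)$ |
| DUET | semi-bandit | $O(\log T)$ | $O(\sqrt T\log^3T)$ | $\mathrm{polylog}\,T$ |
| **ESCROW** | every finite game where possible | $1$ | $\Theta(R_T^*+\sqrt{T\log T})$ | $O(\log T)$ |

**Technical innovation.** Three ideas drive the results.

1. *Free actions.* Many mixtures may have the same loss function as the baseline. Their signals cost nothing in safety, and they determine whether the baseline can be protected.
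2. *Probation.* A nonnegative potential converts any weakness of the baseline into a reserve. The reserve then pays for running an arbitrary algorithm.
3. *Audits paced by the reserve.* With a reserve $U$ after $s$ steps, we check the gain over the baseline with probability about $s/U^2$. The reserve can then never become negative. When it grows linearly, only $O(\log T)$ checks occur.

## 2 Related work and motivating scenarios

**Baseline safety.** Spending past gains on later risks is the idea behind phased aggression [Even-Dar et al., 2008; Müller et al., 2025] and safe opponent exploitation [Ganzfried and Sandholm, 2015]. Under full information, the $\sqrt{T\log T}$ price is known from Even-Dar et al., Kapralov and Panigrahy [2011], Koolen [2013] and Sani et al. [2014]. Our first lower bound adapts this line of argument. Our exponential potential follows coin betting and Squint [Orabona and Pál, 2016; Koolen and van Erven, 2015]. The bandit rate $T/B$ is due to Lattimore [2015]. Conservative bandits [Wu et al., 2016] allow a budget linear in $T$.

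**Best of both worlds.** Bubeck and Slivkins [2012] introduced this objective, and Dann et al. [2023] gave reductions for it. Our audit rate imitates the sampling rate of Tsallis-INF [Zimmert and Seldin, 2021]. Our power potentials descend from Audibert and Bubeck [2009].

**Partial monitoring.** This model covers pricing, one-sided feedback and paid labels, where an incumbent policy may reveal little about its alternatives. Its minimax rates are classified [Bartók et al., 2014; Lattimore and Szepesvári, 2020a], and we borrow the two-point arguments used there. Tsuchiya et al. [2023, 2024] give best-of-both-worlds algorithms for it. These works do not protect a baseline.

## 3 Preliminaries and problem setup

**Protocol.** There is a finite action set $\mathcal A$, an outcome set $\mathcal X$ and a loss $\ell:\mathcal A\times\mathcal X\to[0,1]$. In round $t$ the environment picks $x_t$. It knows the entire past, but not the learner's coins for this round. The learner plays $A_t$ and sees only a signal whose law is determined by $(A_t,x_t)$.

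In a *finite game*, $\mathcal X$ is finite, the signal is a function $\sigma(a,x)$, and both $\ell$ and $\sigma$ are known.

**Notation.** Functions of actions or outcomes are extended linearly to mixtures and signed measures. The baseline is a mixed action $q$. The *gain* of action $a$ is
$$h_a(x)=\ell(q,x)-\ell(a,x).$$
For an outcome distribution $\nu$, the gap of a mixed action $p$ is $\Delta_p(\nu)=\ell(p,\nu)-\min_a\ell(a,\nu)$. Let $Z(p)=\{\nu:\Delta_p(\nu)=0\}$ be the set on which $p$ is optimal.

### 3.1 Performance metrics

Define
$$R_T(p)=\mathbb E\sum_{t\le T}\bigl(\ell(A_t,x_t)-\ell(p,x_t)\bigr),\qquad R_T=\max_aR_T(a).$$

**Definition 1 (Safety frontier).** $V_T(B)$ is the smallest worst-case $R_T$ among algorithms that satisfy $R_T(q)\le B$ in every environment. The minimax regret is $R_T^*=V_T(\infty)$.

In a finite game, $R_T^*$ is $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ [Lattimore and Szepesvári, 2020a, Ch. 37]. That theorem is stated for oblivious environments. Its upper bounds use obliviousness only to make the comparator deterministic [Lattimore and Szepesvári, 2020b], so they also hold for our $R_T$. A game is *learnable* if $R_T^*=o(T)$.

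### 3.2 Model assumptions

#### 3.2.1 The type of a baseline

Consider a finite game. A mixed action $p$ is *admissible* if $Z(p)$ contains a distribution of full support. Equivalently, no mixed action weakly dominates it [Pearce, 1984].

In finite games we assume throughout that $q$ is admissible. We also assume that $q$ is not optimal for every $\nu$, since otherwise $V_T=0$.

The *free actions* of an admissible $p$ are
$$F(p)=\bigcup\{\operatorname{supp}p':\ \ell(p',\cdot)=\ell(p,\cdot)\}.$$
Let $q_c$ be the equal mixture of $q$ and an action $c$. We call $c$ a *challenger* if $q_c$ is admissible. This means that $q$ and $c$ are both optimal for some full-support distribution.

A function $h:\mathcal X\to\mathbb R$ is *estimable from* $\mathcal S\subseteq\mathcal A$ if $h(x)=\sum_{a\in\mathcal S}f(a,\sigma(a,x))$ for some $f$. In that case, importance weighting gives a bounded unbiased estimate of $h(x)$ from one round of any mixed action with support $\mathcal S$.

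**Definition 2 (Types).** The baseline has

- **type I** if $h_c$ is estimable from $F(q)$ for every challenger $c$;
- **type II** if it is not of type I, but $h_c$ is estimable from $F(q_c)$ for every challenger $c$;
- **type III** otherwise.

In type I, evidence about a challenger is free. In type II, the learner obtains it by betting on that challenger. In type III, it must pay for the evidence even when the challenger ties with the baseline. The type can be computed by linear programming.

#### 3.2.2 Inputs to the reduction

The next three assumptions do not require a finite game.

**Assumption 1 (Certificate).** There are a mixed action $p_0$ with $\ell(p_0,\cdot)=\ell(q,\cdot)$, a set $\mathcal C$ of $N$ actions, and constants $\Gamma,\kappa\ge1$ with two properties.

First, one round of $p_0$ yields statistics $(f_c)_{c\in\mathcal C}$ with $\mathbb Ef_c=h_c(x)$, $|f_c|\le\Gamma$ and $\mathbb Ef_c^2\le\Gamma$ for every $x$.

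Second, every action $a$ satisfies
$$h_a\le\sum_{c\in\mathcal C}\lambda_{ac}h_c\ \text{ on }\mathcal X,\quad\text{for some }\lambda_{ac}\ge0\text{ with }\sum_c\lambda_{ac}\le\kappa.\tag{1}$$

**Assumption 2 (Audits).** There is $M\ge2$, and each action $a$ has a weight $m_a\in[1/\Gamma,1]$ and a mixed action $\pi_a$. One round of $\pi_a$ yields a statistic $Y_a$ with $|Y_a|\le M-1$ and $m_a\mathbb EY_a\le h_a(x)$ for every $x$. The audit is *exact* if equality always holds.

**Assumption 3 (Base algorithm).** An algorithm BASE, viewed as a map from histories to mixed actions, has regret at most $\rho(n)$ at every stopping time $\tau\le n$ chosen by the environment. The ratio $\rho(n)/\sqrt n$ is nondecreasing, and $\rho(n)/n^{3/4}$ decreases to $0$.

The stopping-time requirement follows from an ordinary anytime bound whenever the environment can set all losses to zero. By Lemma 1(c), it also does so in every finite game.

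## 4 Our results

### 4.1 Algorithm description and intuition

ESCROW has two components. Probation earns a reserve, and a ledger tracks that reserve while BASE plays.

**Probation.** A probation maintains a potential $\Psi\ge0$ and conditionally unbiased estimates $\hat h_c$ of $h_c(x_t)$ for $c\in\mathcal C$. It lasts at most $n$ rounds. It stops and *passes* as soon as $\Psi$ reaches a *target* $H$. It has *allowance* $B$ and *ceiling* $K$ if:

- initially $\Psi\le B$;
- in each round, the expected increase of $\Psi$ is at most the learner's expected gain;
- the running sum of each $\hat h_c$ never exceeds $K$.

By optional stopping and (1), a probation satisfies
$$\text{regret to }q\ \le\ B-H\,\mathbb P(\text{pass}),\qquad\text{regret to any }a\ \le\ B+\kappa K.\tag{2}$$
This remains true if the horizon cuts it short.

**Ledger.** A ledger has a balance $U$ and a clock $s$. It starts with $s\ge40000$ and $s^{3/4}\le U\le s$, and it *closes* when $U<s^{3/4}$. Its rate is
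$$\gamma=100\,s/U^2.$$
In a step of weight $m\in(0,1]$, an audit occurs with probability $m\gamma$ and returns $Y\in[-1,1]$. With $I$ the indicator of an audit, the update is
$$U'=U+m-I\,\frac{1-Y}{\gamma},\qquad s'=s+m.\tag{3}$$

Set $L_n=2\log(e^2N\Gamma n)$ and
$$\omega(n)=\rho(n)+\sqrt{\Gamma nL_n}+M\sqrt n.$$
The function $\omega$ has the same two monotonicity properties as $\rho$.

> **Algorithm ESCROW.** Keep one *persistent* copy of BASE. For $n=1,2,4,\dots$, block $n$ consists of rounds $n,\dots,2n-1$. In each block, perform the following steps in order until its rounds run out. Only a session continues into the next block.
>
> 1. If a session is open, continue it until its ledger closes.
> 2. If $n<4\Gamma L_n$, play $q$ for the rest of the block. Otherwise run the probation of Lemma 3 with $L=L_n$ and $H=3\omega(n)$.
> 3. On passing, put $s_0=(\omega(n)/M)^{4/3}$. If $40000\le s_0\le n$, immediately open a *session* with ledger $(U,s)=(2s_0^{3/4},s_0)$, and run it until the ledger closes.
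> 4. Run a fresh copy of BASE.
>
> **Round $t$ of a session opened in block $n$.** While $t<4n$, the session is *young*, and its *advisor* is a copy of BASE created for it. Afterwards it is *old*, and its advisor is the persistent copy.
>
> - Draw a proposal $a$ from the advisor's current distribution.
> - With probability $1-\gamma$, independently of $a$, play $a$ and pass the signal to the advisor.
> - Otherwise *skip* the advisor, leaving its history unchanged. With probability $m_a$, audit: play $\pi_a$ and set $Y=(Y_a-2\gamma)/M$. With the remaining probability, play $a$.
> - Apply (3) with $m=m_a$.

**Intuition.** A passed probation has earned $3\omega(n)$. Two thirds fund the ledger, and the rest insures Step 4. A session is safe whatever its advisor does. On stochastic data, one session eventually stays open, and ESCROW behaves like BASE with rare interruptions.

### 4.2 Main results

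**Theorem 1 (The safety frontier).** Fix a finite game and a baseline as in Section 3.2.1. For all sufficiently large $T$ and all $B\ge1$,
$$V_T(B)\ \asymp\ R_T^*+\begin{cases}\sqrt{T\log(2+\sqrt T/B)}&\text{in type I},\\ T/B&\text{in type II},\\ T/\sqrt B&\text{in type III}.\end{cases}$$
The constants depend only on the game and the baseline. Type III forces $R_T^*=\Omega(T^{2/3})$.

**Theorem 2 (The reduction).** Under Assumptions 1–3, ESCROW satisfies the following for every $T$, where $C$ is an absolute constant.

- **Safety.** In every environment, $R_T(q)\le1$.
- **Robustness.** In every environment, $R_T\le C\kappa\,\omega(T)$.
- **Stochastic adaptivity.** Let the outcomes be i.i.d. from $\nu$ with $\Delta_q>0$. Suppose that optimal actions have exact audits, and that BASE has regret $S(n)=o(\sqrt n)$ under $\nu$. Put $g=\min_a\Delta_q/m_a$ and $\chi=\max_a\Delta_{\pi_a}$, both over optimal $a$. For every $\varepsilon>0$ there is a constant $C_{\nu,\varepsilon}$, independent of $T$, such that
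$$R_T\le(1+\varepsilon)S(T)+C\,\frac{M^2\chi}{g^2}\log T+C_{\nu,\varepsilon}.$$

If $\Delta_q=0$, safety already gives $R_T\le1$.

**Theorem 3 (Two worlds imply three).** In a learnable finite game, with a baseline as in Section 3.2.1, the following are equivalent.

1. The baseline has type I.
2. $V_T(B)=o(T)$ for some constant $B$.
3. One horizon-free algorithm has $R_T(q)\le1$ and $R_T=O(R_T^*+\sqrt{T\log T})$ in every environment, and $R_T=O(\log T)$ in every i.i.d. environment with a unique optimal action.

**Remark (The price of safety).** By Theorem 1, the adversarial rate in Theorem 3 is optimal. Where protection is possible, it costs exactly a factor $\Theta(\sqrt{\log T})$ in $\sqrt T$-games and a constant factor in $T^{2/3}$-games. In types II and III, even a polylogarithmic budget leaves regret $T/\mathrm{polylog}\,T$.

### 4.3 Analysis and proof sketch

The argument has four steps. All proofs are in Appendix A.

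**Step 1: Geometry.** Duality shows that only challengers need to be tracked.

**Lemma 1.** In a finite game:

- (a) If $p$ is admissible, then $F(p)$ is the set of actions optimal throughout $Z(p)$. Some full-support $\nu\in Z(p)$ has exactly these optimal actions. Some mixed action with support $F(p)$ has the loss function of $p$.
- (b) Inequality (1) holds for some $\kappa$, with $\mathcal C$ the set of challengers.
- (c) Every action is weakly dominated by a mixture of admissible actions. A worst-case regret bound at horizon $n$ also holds at every stopping time $\tau\le n$.

**Step 2: Lower bounds.** Each failure of estimability gives a perturbation that a safe learner cannot afford to detect.

**Lemma 2.** In a finite game, for large $T$ and uniformly in $B\ge1$:

- (a) $R_T^*=\Omega(\sqrt T)$ and $V_T(B)=\Omega\bigl(\sqrt{T\log(2+\sqrt T/B)}\bigr)$.
- (b) In type II, $V_T(B)=\Omega(T/B)$.
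- (c) In type III, $V_T(B)=\Omega(T/\sqrt B)$ and $R_T^*=\Omega(T^{2/3})$.
- (d) If $h_a$ is not estimable from $\mathcal A$ for some admissible action $a$, then $R_T^*=\Omega(T)$.

**Step 3: Earning a reserve.** Three potentials match the three lower bounds.

**Lemma 3.** Under Assumption 1, let $L\ge1$ and $n\ge4\Gamma L$. For every target $H\ge0$ there is a probation with allowance $\frac12N\sqrt{\Gamma n}\,e^{-L}$ and ceiling $2H+6\sqrt{\Gamma nL}$. Its estimates are bounded by $2\Gamma$, and are i.i.d. when the outcomes are.

**Lemma 4.** Consider a finite game, large $n$, any allowance $B>0$ and any target $H\ge0$. In type II, there is a probation with ceiling $O(H+\sqrt n+n/B)$. If every challenger's gain is estimable from $\mathcal A$, there is one with ceiling $O(H+n^{2/3}+n/\sqrt B)$.

**Step 4: Keeping the reserve.** One inequality controls both the closing of ledgers and the number of audits.

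**Lemma 5.** Consider a step of an open ledger, and let $y$ be the conditional mean of $Y$ given an audit. Then $\gamma\le100/\sqrt s\le1/2$, $0<U'\le s'$, and $\mathbb E[U'-U]=my$. For $\Phi=s^\alpha U^{-p}$ with $0\le\alpha\le6$ and $1\le p\le6$,
$$\mathbb E\Phi'-\Phi\le m\Phi\Bigl(\frac{10}s-\frac{py}U\Bigr).\tag{4}$$

The same ledger supplies a base algorithm for Theorem 3, including in degenerate games.

**Lemma 6.** Every learnable finite game with $R_T^*\ne0$ has a horizon-free algorithm with worst-case regret $O(R_T^*)$, and with regret $O(\log T)$ in each i.i.d. environment with a unique optimal action.

## 5 Applications and future work

**All five frontiers occur.** Take $\mathcal X=\{0,1\}^{\mathcal A}$ and $\ell(a,x)=x_a$, and let each action reveal some coordinates of $x$. Every baseline is admissible, every action is a challenger, and $F(p)=\operatorname{supp}p$. Type I means that the baseline's support reveals every coordinate. The minimax exponents below are those of Alon et al. [2015].

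| $V_T(B)$ | Example |
|---|---|
| $\sqrt{T\log(2+\sqrt T/B)}$ | Bandits, where $q$ has full support |
| $\sqrt T+T/B$ | Bandits, where $q$ omits an arm |
| $T^{2/3}$ | Three arms; arm 1 reveals everything and the others nothing; $q$ is arm 1 |
| $T^{2/3}+T/B$ | Arm 1 reveals $x_1,x_3$, arm 2 reveals $x_2$, arm 3 nothing; $q$ is arm 1 |
| $T^{2/3}+T/\sqrt B$ | The game in the third row, where $q$ is arm 2 |

**Learners that see their own loss.** Exact audits always exist here, with $M=3$. To audit $a$, toss a fair coin. Either play $q$ and report twice the loss, or play $a$ and report minus twice the loss. With $m_a=1$, the monitoring cost in Theorem 2 is $O(\log T/\Delta_q)$.

If $q(a)\le1-1/\Gamma$ for all $a$, we may instead condition $q$ to avoid $a$, and take $m_a=1-q(a)$. With a unique optimum and smallest gap $\Delta$, this gives $g\ge\Delta$ and $\chi=g/2$. The monitoring cost becomes $O(\log T/\Delta)$, whatever the baseline.

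For the certificate, take $p_0=q$, $\mathcal C=\mathcal A$ and $\kappa=1$. Let $f_c$ be the observed loss minus the usual unbiased estimate $\hat\ell_c$ of the loss of $c$. If $|\hat\ell_c|\le\lambda$ and $\mathbb E\hat\ell_c^{\,2}\le\lambda$, then $\Gamma=2+2\lambda$ works. With each round's total loss in $[0,1]$, we may take the following values.

| Problem | Estimate | $\lambda$ |
|---|---|---|
| Bandits or semi-bandits, where $q$ selects each arm with probability at least $\delta$ | Importance weighting | $1/\delta$ |
| Linear bandits, with $\Sigma=\mathbb E_q[aa^\top]$ invertible | Least squares | $\max_aa^\top\Sigma^{-1}a$ |
| Episodic MDPs of length $k$ with unknown transitions, where $q(a\mid\text{state})\ge\delta$ | Trajectory likelihood ratio | $\delta^{-k}$ |

In the last row, $\mathcal A$ is the set of deterministic policies.

For multi-armed bandits, let BASE be Tsallis-INF. It has $\rho(n)=O(\sqrt{|\mathcal A|n})$, and $S(n)=O(\sum_{a\ne a^*}\log n/\Delta_a)$ when the optimal arm $a^*$ is unique [Zimmert and Seldin, 2021]. ESCROW then guarantees, in the three worlds respectively,
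$$R_T(q)\le1,\qquad R_T=O\Bigl(\sqrt{\tfrac T\delta\log\tfrac T\delta}\Bigr),\qquad R_T=O\Bigl(\sum_{a\ne a^*}\frac{\log T}{\Delta_a}\Bigr)+O_{\nu,q}(1).$$
The coefficient of $\log T$ does not involve $\delta$. For semi-bandits, the base algorithm of Zimmert et al. [2019] gives the bounds $1$, $O(\sqrt{T\log T})$ and $O(\log T)$. This improves the dependence on $T$ in DUET's guarantees.

**Future work.** Our additive stochastic constant is not optimized and may be large. A dominated baseline can be protected through an admissible mixture that dominates it, but we do not determine its exact frontier. In MDPs, it would be valuable to replace trajectory ratios by state-action coverage.

## Appendix A: Proofs

### A.1 Geometry of a baseline (Lemma 1)

> **Proof strategy.** The three parts follow from strict complementarity, Farkas' lemma and the minimax theorem.

**(a)** Consider the zero-sum game in which the row player minimizes $\ell(a,x)-\ell(p,x)$. Its value is $0$, and the column player's optimal strategies form $Z(p)$.

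A row strategy $p'$ is optimal exactly when $\ell(p',\cdot)\le\ell(p,\cdot)$. Since $Z(p)$ has a full-support point, this inequality must be an equality. Thus $F(p)$ consists of the rows used by optimal strategies, and all of them are optimal throughout $Z(p)$. Averaging optimal strategies gives one with support $F(p)$.

In any finite zero-sum game, some optimal column strategy has exactly these rows as its best responses [Bohnenblust et al., 1950]. Average it with a full-support point of $Z(p)$ to obtain the required $\nu$.

**(b)** Take $\nu\notin Z(q)$, and move along the segment towards it from a full-support point of $Z(q)$. The last point of the segment in $Z(q)$ has full support. Some $h_c$ vanishes at that point and is positive beyond it. So $c$ is a challenger with $h_c(\nu)>0$.

Hence, if $\nu\ge0$ and $h_c(\nu)\le0$ for all challengers, then $h_a(\nu)\le0$ for all $a$. Farkas' lemma gives (1).

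**(c)** Approximating any $\nu$ by full-support distributions shows that some admissible action is optimal for it. By the minimax theorem, every action is therefore weakly dominated by a mixture of admissible actions.

It now suffices to bound the stopped regret to an admissible $a$. After time $\tau$, let the environment draw outcomes from a distribution in $Z(a)$ until round $n$. These rounds add nonnegative regret to $a$, so the bound at horizon $n$ applies. ∎

### A.2 Lower bounds (Lemma 2)

> **Proof strategy.** Part (a) compares the budget with the tail of a random walk. The other parts perturb the outcome distribution in a direction that cheap actions cannot see.

Fix an algorithm with worst-case regret $R$ and baseline regret at most $B$. Note that $V_T(R_T^*)=R_T^*$, since $R_T(q)\le R_T$.

**(a)** By Lemma 1(b), some challenger $c$ has $h_c\not\equiv0$. Take a full-support $\nu\in Z(q_c)$. Under $\nu$, the function $h_c$ has mean $0$ and variance $\zeta>0$.

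For a fixed outcome sequence, let $W$ be the algorithm's expected total gain, and let $G=\sum_th_c(x_t)$. Then $W\ge-B$ and $W\ge G-R$. For i.i.d. outcomes from $\nu$ we have $\mathbb EW\le0$. Hence
$$B\ge\mathbb E[W+B]\ge\mathbb E(G-R+B)_+.\tag{5}$$
Taking $B=R=R_T^*$ gives $R_T^*\ge\mathbb EG_+=\Omega(\sqrt T)$.

Now put $z=R+\sqrt T$. If $z>\zeta T/3$, the claim is immediate. Otherwise, tilt $\nu$ to $\nu(x)(1+\epsilon h_c(x))$ with $\epsilon=3z/(\zeta T)\le1$.

Under the tilt, $G$ has mean $3z$ and variance at most $T$. So $G\ge z$ with probability at least $3/4$. The relative entropy of the tilted sequence from the original is at most $T\epsilon^2\zeta=9z^2/(\zeta T)$. By data processing,
$$\tfrac34\log\frac1{\mathbb P_\nu(G\ge z)}-\log2\le\frac{9z^2}{\zeta T}.$$
With (5), this gives $B\ge\frac13\sqrt T\exp(-12z^2/(\zeta T))$. Rearrange, and use $R=\Omega(\sqrt T)$.

**Invisible directions.** Suppose that $h$ is not estimable from a nonempty set $\mathcal S$. By linear algebra, there is $v\in\mathbb R^{\mathcal X}$ with $h(v)=1$ that sums to zero on each level set of $\sigma(a,\cdot)$, for every $a\in\mathcal S$. In particular, $\sum_xv(x)=0$. We call $v$ *invisible to* $\mathcal S$.

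Let $P_\nu$ be the law of the learner's observations under i.i.d. outcomes from $\nu$. Let $T_{\rm out}$ count the plays outside $\mathcal S$. For small $|\epsilon|$, the chain rule gives
$$\mathrm{KL}(P_\nu\,\|\,P_{\nu+\epsilon v})\le C_0\,\epsilon^2\,\mathbb E_\nu T_{\rm out},\tag{6}$$
uniformly over $\nu$ whose entries are bounded away from zero. When the right side is at most $1/50$, Pinsker's inequality bounds the total variation distance by $1/10$.

**(b)** Write $F=F(q)$. Choose a challenger $c$ and a direction $v$ invisible to $F$ with $h_c(v)=1$.

Every $a\in F$ is a challenger with $Z(q_a)=Z(q)$, so $F(q_a)=F$. In type II, $h_a$ is therefore estimable from $F$, and $h_a(v)=0$.

Let $\nu^\circ\in Z(q)$ be given by Lemma 1(a), and let $\delta$ be its smallest positive gap. Let $\nu^c\in Z(q_c)$ have full support. For a small constant $c_1$, put
$$\epsilon=c_1/B,\qquad\nu_0=(1-\epsilon)\nu^c+\epsilon\nu^\circ,\qquad\nu_1=\nu_0+2\epsilon v.$$

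Under $\nu_0$ the baseline is optimal, and actions outside $F$ have gap at least $\epsilon\delta$. Safety gives $\mathbb E_{\nu_0}T_{\rm out}\le B/(\epsilon\delta)$. By (6), $P_{\nu_0}$ and $P_{\nu_1}$ are within distance $1/10$ if $c_1$ is small enough. If also $B^2\le c_1\delta T/2$, then $\mathbb E_{\nu_0}T_{\rm out}\le T/2$, so $\mathbb E_{\nu_1}T_{\rm out}\le0.6\,T$.

Under $\nu_1$ we have $h_c(\nu_1)\ge\epsilon$, while $h_a(\nu_1)=0$ for all $a\in F$. Thus $R\ge0.4\,\epsilon T$. For larger $B$, we have $T/B=O(\sqrt T)$, and part (a) applies.

**A two-point bound.** Let $p$ and $p'$ be optimal at a full-support $\nu$. Let $v$ sum to zero, with $\ell(p,v)-\ell(p',v)=1$, and put $\nu_\pm=\nu\pm\epsilon v$. Comparing an action $a$ with $p'$ at $\nu_+$ and with $p$ at $\nu_-$ gives
$$\Delta_a(\nu_+)+\Delta_a(\nu_-)\ge\epsilon.$$
This remains true when both gaps are truncated at $\epsilon$. If both $P_{\nu_\pm}$ are within distance $1/10$ of $P_\nu$, the two regrets therefore sum to at least $0.8\,\epsilon T$. So $R\ge0.4\,\epsilon T$.

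**(c)** Choose a challenger $c$ and a direction $v$ invisible to $F(q_c)$ with $h_c(v)=1$. Apply Lemma 1(a) to $q_c$ to obtain $\nu$. The baseline is optimal at $\nu$, so safety gives $\mathbb E_\nu T_{\rm out}=O(B)$.

By (6), the two-point bound applies to $q$ and $c$ with $\epsilon=c_1/\sqrt B$. This proves the first claim. Taking $B=R_T^*$ proves the second.

**(d)** Take $v$ invisible to $\mathcal A$ with $h_a(v)=1$. Join full-support points of $Z(q)$ and $Z(a)$ by a segment. Listing optimal actions along it gives a finite chain from $q$ to $a$, in which consecutive members are optimal at a common full-support point.

Some consecutive pair has $\ell(p,v)\ne\ell(p',v)$. Rescale $v$, and apply the two-point bound with a constant $\epsilon$. It applies because the three observation laws coincide. ∎

### A.3 Probation (Lemmas 3 and 4)

> **Proof strategy.** We bet on each challenger with probability equal to the slope of the potential. A deterministic decrease of the potential pays for estimation noise and exploration.

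**Proof of Lemma 3.** Let $\eta=\sqrt{L/(\Gamma n)}\le1/(2\Gamma)$. Let $G_c$ be the running sum of $\hat h_c-4\eta\Gamma$, and define
$$v_c=e^{\eta G_c-L},\qquad\Psi=\frac1{2\eta}\log\Bigl(1+\sum_cv_c\Bigr),\qquad w_c=\frac{v_c}{2(1+\sum_{c'}v_{c'})}.$$
In each round, do exactly one of the following:

- with probability $1/2$, play $p_0$ and set $\hat h_c=2f_c$ for all $c$;
- with probability $w_c$, play $c$ and set all estimates to $0$;
- with the remaining probability, play $p_0$ and set all estimates to $0$.

The expected gain is $\sum_cw_ch_c$. Since $|\eta\hat h_c|\le1$ and $1+\eta h_c\ge1/2$,
$$\mathbb Ee^{\eta\hat h_c}\le1+\eta h_c+2\eta^2\Gamma\le(1+\eta h_c)e^{4\eta^2\Gamma}.$$
So $\mathbb Ev_c'\le(1+\eta h_c)v_c$, where primes denote updated values. Jensen's inequality gives $\mathbb E\Psi'-\Psi\le\sum_cw_ch_c$.

Initially $\Psi\le Ne^{-L}/(2\eta)$, which is within the allowance. Before passing, $G_c\le2H+L/\eta$, and one more round adds at most $1/\eta$. Therefore
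$$\sum\hat h_c\le2H+(L+1)/\eta+4\eta\Gamma n\le2H+6\sqrt{\Gamma nL}.\qquad∎$$

**Proof of Lemma 4.** Call the two cases $j=1$ and $j=2$. For each of the $N$ challengers we define a *bet* with gain $g_c(x)$, and a way to observe an unbiased estimate $Y_c\in[-M,M]$ of that gain. Here $M\ge1$ is a constant of the game.

- For $j=1$, the bet is a mixed action with support $F(q_c)$ and the loss function of $q_c$. Then $g_c=h_c/2$, and playing the bet reveals $Y_c$.
- For $j=2$, the bet is $c$, so $g_c=h_c$. A separate *probe*, which plays a uniformly random action, reveals $Y_c$.

If $Y_c$ is observed with probability $r_c$, put
$$\hat g_c=M-\mathbf 1\{\text{observed}\}\,\frac{M-Y_c}{r_c}.$$
This estimate is unbiased, is at most $M$, and has second moment at most $5M^2/r_c$.

Let $b_t=40M^2(2n-t)$ if $j=1$, and $b_t=(16M(2n-t))^2$ if $j=2$. Define
$$z_0=(2jNb_0)^{1/(j+1)},\qquad D=z_0+(Nb_0/B)^{1/j},\qquad z_c=D-\sum\hat g_c,\qquad\bar z_c=\max(z_c,z_0).$$
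Let $\varphi(z)=z^{-j}$ for $z\ge z_0$, continued by its tangent line for $z<z_0$. After $t$ rounds the potential is $\Psi=b_t\sum_c\varphi(z_c)$. Initially it is at most $B$.

In round $t$, play bet $c$ with probability
$$w_c=b_t|\varphi'(z_c)|=jb_t\bar z_c^{-j-1}\le1/(2N).$$
For $j=1$ we have $r_c=w_c$. For $j=2$, probe $c$ with probability $r_c=16M\sqrt{b_t}\,\bar z_c^{-2}$. This is $O(n^{-1/3})$, hence at most $1/(2N)$ for large $n$. Make all these events disjoint, and otherwise play $q$.

For large $n$ we have $z_0\ge2M$. Then $\varphi''\le j(j+1)(\bar z_c/2)^{-j-2}$ almost everywhere on $[z_c-M,\infty)$. By Taylor's theorem,
$$b_t\,\mathbb E\varphi(z_c-\hat g_c)\le b_t\varphi(z_c)+w_cg_c+j(j+1)2^{j+1}\,b_t\,\bar z_c^{-j-2}\,\frac{5M^2}{r_c}.$$
Replacing $b_{t-1}$ by $b_t$ lowers the term for $c$ by at least $(b_{t-1}-b_t)\bar z_c^{-j}$. We check that this covers the costs.

- For $j=1$, the last Taylor term is $40M^2/\bar z_c=(b_{t-1}-b_t)/\bar z_c$.
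- For $j=2$, it is $15M\sqrt{b_t}\,\bar z_c^{-2}$, and probing costs at most $r_c$. Their sum is $31M\sqrt{b_t}\,\bar z_c^{-2}$, while $b_{t-1}-b_t\ge32M\sqrt{b_t}$.

So the expected increase of $\Psi$ is at most the expected gain.

Finally, $b_t\ge b_0/4$, so the tangent line gives $\Psi\ge-z_c/(8N)$. Thus $\sum\hat g_c\le D+8NH+M$ throughout. We have $D=O(\sqrt n+n/B)$ for $j=1$, and $D=O(n^{2/3}+n/\sqrt B)$ for $j=2$. Take $\hat h_c=2\hat g_c$ and $\hat h_c=\hat g_c$, respectively. ∎

### A.4 Proof of Theorem 1

> **Proof strategy.** Earn the minimax regret in probation, then hand control to a minimax algorithm.

The lower bounds follow from Lemma 2 and $V_T(B)\ge R_T^*$.

If $B\ge R_T^*$, a minimax algorithm already meets the budget. If the hypothesis of Lemma 2(d) holds, playing $q$ gives regret at most $T=O(R_T^*)$.

In the remaining cases, run a probation with $n=T$ and target $H=R_T^*$. If it passes, run a minimax algorithm for the remaining rounds. By (2) and Lemma 1(c),
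$$R_T(q)\le B,\qquad R_T\le B+\kappa K+R_T^*\le\kappa K+2R_T^*.$$

In type I, Lemma 1 supplies Assumption 1. Use Lemma 3 with $L=\log(e+N\sqrt{\Gamma T}/B)$. In types II and III, use Lemma 4. Its additional terms, $\sqrt T$ and $T^{2/3}$ respectively, are $O(R_T^*)$ by Lemma 2. ∎

### A.5 The ledger (Lemma 5)

> **Proof strategy.** The audit rate keeps every change below two percent of the balance, so a second-order expansion suffices.

The bound on $\gamma$ follows from $U\ge s^{3/4}$. The increment $\xi=U'-U$ has mean $my$. It is at most $m$, so $U\le s$ is preserved. Moreover,
$$|\xi|\le\frac2\gamma=\frac{U^2}{50s}\le\frac U{50},\qquad\mathbb E\xi^2\le m^2+\frac{4m}\gamma\le\frac{mU^2}{20s}.$$
In particular $U'>0$. Since $\frac{p(p+1)}2(0.98)^{-p-2}\le25$, Taylor's theorem gives
$$\mathbb E(U+\xi)^{-p}\le U^{-p}\Bigl(1-\frac{pmy}U+\frac{2m}s\Bigr).$$
The bracket lies in $[0,1.01]$, and $(1+m/s)^\alpha\le1+7m/s$. Multiplying the two bounds proves (4). ∎

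### A.6 Proof of Theorem 2

> **Proof strategy.** Safety and robustness follow from accounting. In the stochastic case, one potential charges closed sessions to the advisor's mistakes, and another counts audits.

A probation in block $n$ has allowance at most $1/(2n)$ and ceiling at most $12\omega(n)$.

Each copy of BASE faces a legitimate adaptive environment. That environment simulates the real one together with the rest of ESCROW. The skipping coin is independent of the proposal, so the copy's actions have their prescribed law. Assumption 3 therefore applies to every copy.

**Step 1: Safety.** In a session round with proposal $a$, the expected gain is at least
$$h_a(x_t)-2m_a\gamma\ \ge\ m_a(\mathbb EY_a-2\gamma)\ =\ M\,\mathbb E[U'-U].$$
The balance stays positive. So a session opened in block $n$ has conditional regret to $q$ at most $M\cdot2s_0^{3/4}=2\omega(n)$, however long it runs. The copy in Step 4 of the algorithm adds at most $\omega(n)$.

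Both costs arise only after a pass, and (2) credits $3\omega(n)$ for each pass. Hence $R_T(q)\le\sum_{n=1,2,4,\dots}1/(2n)=1$.

**Step 2: Robustness.** Fix a comparator action. A probation in block $n$ costs at most $13\kappa\omega(n)$. The young advisor and the final copy that may follow it cost at most $\rho(3n)+\rho(n)\le4\omega(n)$. Together, conditionally on the probation starting, they cost at most
$$17\kappa\,\omega(n).\tag{7}$$
Playing $q$ when $n<4\Gamma L_n$ costs at most $n\le2\omega(n)$.

A block meets at most two sessions, and a ledger's clock advances by at least $1/\Gamma$ per round. The expected number of skipped rounds in the block is therefore at most
$$2\sum_{i=0}^{n-1}\frac{100}{\sqrt{1+i/\Gamma}}\le600\sqrt{\Gamma n}.$$
The persistent copy costs at most $\rho(T)$ in total. Summing over blocks, with $\sum_{n\le T}\omega(n)\le4\omega(T)$, proves the bound.

**Step 3: Sessions rarely close.** Now let the outcomes be i.i.d., and let $\Delta$ be the smallest positive gap. Put $d=g/(2M)\le1$, and fix $\epsilon\in(0,1)$.

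We consider only rounds after a large constant time, which may depend on $\epsilon$ and on the instance. Earlier rounds, and the young part of any session opened during them, contribute $O(1)$. Throughout, $O(1)$ means bounded in $T$.

In every remaining session round $t$,
$$s\le t\qquad\text{and}\qquad\omega(t+1)\le3Ms^{3/4}.\tag{8}$$
The first inequality holds because $s_0\le n$. For a young session, the second follows from $\omega(4n)\le3\omega(n)$. For an old session, $s\ge t/(2\Gamma)$, so even $\omega(t+1)s^{-3/4}\to0$ as $t\to\infty$.

Since $\omega(t)\ge M\sqrt t$, (8) gives $s\ge(t/9)^{2/3}$. Thus $\gamma\to0$ uniformly.

Call a round *good* if its proposal is optimal, and *bad* otherwise. In a good round, $y\ge(g-2\gamma)/M\ge d$. The advisor's proposal is used with probability at least $1/2$. So the expected number of bad rounds is at most

- $2S(3n)/\Delta=o(\omega(n))$ in the young part of a session opened in block $n$;
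- $2S(T)/\Delta$ in all old sessions together.

Let $u=s^{3/4}/U$, which is at most $1$ while the ledger is open. Put $J=\omega(t)u^6$ at the start of round $t$. By (4) and $\omega(t+1)-\omega(t)\le\omega(t+1)/s$,
$$\mathbb EJ'-J\le\omega(t+1)\,u^6\Bigl(\frac{11}s-\frac{6myu}{s^{3/4}}\Bigr).$$

In a good round, $my\ge d/\Gamma$. The bracket is then negative unless $u\le2\Gamma/(ds^{1/4})$. By (8), the right side is at most $O(s^{-7/4})=O(t^{-7/6})$, which is summable.

In a bad round, the right side is at most $17\omega(t+1)s^{-3/4}$. This is at most $51M$ in a young session, and at most $\epsilon\Delta/2$ in an old one. So bad rounds contribute at most $\omega(n)/32$ per opening in block $n$, plus $\epsilon S(T)$ in total.

Give each event in block $n$ the weight $\omega(n)$. Let $X_{\rm pr}$ and $X_{\rm cl}$ be the expected total weights of probations started and sessions closed by time $T$. A session opens with $J\le\omega(2n)/64\le\omega(n)/32$. When it closes, $J$ exceeds the weight of that closing. Summing the increments gives
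$$X_{\rm cl}\le X_{\rm pr}/16+\epsilon S(T)+O(1).$$

A probation starts in block $n$ only if a session closed in block $n$ or block $n/2$, or if an unsuccessful probation filled block $n/2$. By (1), some $\hat h_c$ has mean at least $\Delta_q/\kappa$. Since the ceiling is $o(n)$, Hoeffding's inequality bounds the probability of the last event by $e^{-\Omega(n)}$.

As $\omega(n)\le2\omega(n/2)$, we get $X_{\rm pr}\le3X_{\rm cl}+O(1)$. Combining the two inequalities,
$$X_{\rm pr},\ X_{\rm cl}\ \le\ 4\epsilon S(T)+O(1).\tag{9}$$

**Step 4: Audits are rare.** Apply (4) to $\Xi=s/U$. We have
$$\frac{10}U=\sqrt{\gamma/s}\le\frac{d\gamma}{200}+\frac{50}{ds},\qquad y\ge d-2\cdot\mathbf 1\{\text{bad}\}.$$
Therefore
$$\mathbb E\Xi'-\Xi\le-\frac d{200}\,m\gamma+\frac{50\,m}{ds}+\frac\gamma{50}\mathbf 1\{\text{bad}\}.$$

Sum this over all sessions. A session opened in block $n$ starts with $\Xi\le n^{1/4}=o(\omega(n))$. A session running until round $t$ has $\sum m/s\le2\log t$. For a closed session this is $o(\omega(t))$, and at most one session is still open at time $T$.

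Using also $\gamma\to0$ and the counts of bad rounds, we obtain
$$\mathbb E[\#\text{audits}]=\mathbb E\sum m\gamma\le\frac{2\cdot10^4}{d^2}\log T+\epsilon\bigl(X_{\rm pr}+X_{\rm cl}+S(T)\bigr)+O(1).\tag{10}$$

**Step 5: Summation.** The stochastic regret has four sources.

- The persistent copy costs at most $S(T)$.
- Probations and temporary copies cost at most $17\kappa X_{\rm pr}$, by (7).
- Skipped bad rounds cost at most $\mathbb E\sum\gamma\mathbf 1\{\text{bad}\}\le\epsilon(S(T)+X_{\rm pr})$.
- A skipped good round costs at most $\chi$ if it is audited, and nothing otherwise.

By (9) and (10),
$$R_T\le\bigl(1+O(\kappa\epsilon)\bigr)S(T)+8\cdot10^4\,\frac{M^2\chi}{g^2}\log T+O(1).$$
Choose $\epsilon$ small enough in terms of $\varepsilon$ and $\kappa$. ∎

### A.7 Proofs of Lemma 6 and Theorem 3

> **Proof strategy.** We build a base algorithm by guessing the best action and keeping one ledger against each rival. These ledgers need no probation, since their initial balances fit within the worst-case regret bound.

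**Proof of Lemma 6.** Let $R_n^*\asymp n^\beta$, with $\beta\in\{1/2,2/3\}$, and let $k$ be the number of admissible actions. By Lemma 2(d), one uniformly random action yields unbiased estimates of their gains and of their pairwise loss differences. Let $M\ge1$ bound these estimates, and put $\omega(n)=Mn^\beta$.

In block $n$, perform the following steps until its rounds run out. As before, only a session continues into the next block.

1. Continue any open session until it closes.
2. Play uniformly for $\lceil\sqrt n\rceil$ rounds. Let $\hat a$ be the admissible action with the largest estimated gain.
3. Open a session with one ledger for each admissible $a\ne\hat a$. Each starts at $s=n^{4\beta/3}$ and $U=2kn^\beta$, and uses weight $m=1$. The session closes when any ledger does.
4. Run a minimax algorithm for horizon $n$.

During a session, the ledgers audit on disjoint events. An audit for $a$ plays uniformly and returns $Y$ with mean $(\ell(a,x_t)-\ell(\hat a,x_t))/M$. If no ledger audits, play $\hat a$. These instructions are feasible for all large $n$. In the finitely many earlier blocks, use Step 4 alone.

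*Worst case.* By Lemma 1(c), it suffices to consider admissible comparators. Balances stay positive. So a session's regret to any such comparator is at most $2kMn^\beta$ plus its expected number of audits. Each block contains $O(\sqrt n)$ audits in expectation. Summing over blocks gives $O(T^\beta)$.

*Stochastic case.* A unique optimal action $a^*$ remains optimal in a neighborhood of $\nu$, so it is admissible. Let $\Delta$ be the smallest positive gap.

A session with $\hat a\ne a^*$ opens in block $n$ with probability $e^{-\Omega(\sqrt n)}$. Its ledger against $a^*$ is positive and has drift at most $-\Delta/M$, so the session's expected duration is $O(n)$. Such sessions contribute $O(1)$ in total, both to the regret and to the closing weight $X_{\rm cl}$.

When $\hat a=a^*$, every ledger has $y\ge\Delta/M$ in every round. Steps 3 and 4 of Section A.6 then apply to each ledger with $d=\Delta/M$ and no bad rounds. The exploration step takes the place of probation, and it always opens a session if it begins at the start of a block. The potentials $J$ start at a total of at most $2k(2k)^{-6}\omega(n)\le\omega(n)/32$. Thus
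$$X_{\rm cl}\le X_{\rm pr}/32+O(1),\qquad X_{\rm pr}\le3X_{\rm cl}+O(1),$$
and both quantities are bounded. Exploration and minimax runs cost $O(X_{\rm pr})=O(1)$. By (10), audits cost $O(\log T)$. ∎

**Proof of Theorem 3.** Statement 3 implies statement 2 because the game is learnable. Statement 2 implies statement 1 by Theorem 1.

Suppose that the baseline has type I. Lemma 1 gives Assumption 1. By Lemma 2(d), every admissible action has an exact audit with $m_a=1$ and $\pi_a$ uniform. For every other action, take $m_a=1$ and $Y_a=-1$. This gives Assumption 2.

Lemmas 6 and 1(c) give Assumption 3 with $\rho(n)=O(R_n^*)$. They also give $S(n)=O(\log n)$ whenever the optimal action is unique. That action is admissible, so its audit is exact. Theorem 2 now yields statement 3. ∎
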